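\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hmu}{\hat\mu}

\title{A Short Convergence Proof for a Data Driven Feedback Control Algorithm on a Fixed Time Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang, Sun, Archibald and Bao on the convergence of a feedback control algorithm that couples a particle filter with stochastic gradient descent. As in their theorem, the time grid and the observations are fixed, the dynamics have bounded smooth coefficients and are uniformly elliptic, the cost gradient is strongly monotone, and the likelihoods are bounded above and below. Measuring the filter error on test functions of linear growth reduces the proof to one linear recursion, with no truncation and no approximation of test functions. For the classical step sizes of order $1/k$, the proof also gives the root mean square rate $\cN^{-1/2}+K^{-1/2}$ for the filter and the control, where $\cN$ is the number of particles and $K$ is the number of gradient iterations per time step.
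\end{abstract}

\section{Introduction}

In this paper, we revisit the convergence of the PF-SGD algorithm of Archibald, Bao, Yong and Zhou \cite{ABYZ}, which controls a diffusion that is seen only through noisy data. At each time step a particle filter (PF) estimates the law of the state. Stochastic gradient descent (SGD), with gradients supplied by the stochastic maximum principle, then computes a control from the particles. This control moves the particles, so the errors of the two components feed into each other.

Liang, Sun, Archibald and Bao \cite[Theorem 3.5]{LSAB} showed that, on a fixed time grid, the particle approximation converges to the exact filter under the exact control. Their error is measured on bounded measurable functions, which creates two difficulties: the cost gradient is unbounded in the state, and the test functions have no regularity. They handle the first by localizing to compact sets, and the second by Lusin's theorem and Lipschitz approximation. The radii, tolerances and Lipschitz constants are then tuned by a backward induction. We know of no other proof of their theorem.

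Each component has a classical theory. The mean square induction for particle filters is presented in \cite{CD,LSZ}, and unbounded test functions are treated in \cite{HSL}. The induction that we use for SGD goes back to Chung \cite{Chung}; see also \cite{NJLS}. The work closest to ours in method is that of Beskos, Jasra, Kantas and Thi\'ery \cite{BJKT}, who prove limit theorems for particle systems whose kernels depend on a bounded statistic of the particles. Our splitting of the error into three terms follows theirs, and the centering of the test function is a standard device that they also use. Their results do not apply directly here, since our kernel depends on the output of an SGD run with unbounded gradients. The recent papers \cite{BEHZ,LTY} address a different question, the particle approximation of the partially observed control problem itself.

Our aim is to remove both difficulties by one choice: we test against all measurable functions bounded by $1+|x|$. Up to a constant, the cost gradient is such a function, so no localization is needed. The Euler transition has a nondegenerate Gaussian density, so it is Lipschitz in the control when applied to any such function, and no approximation is needed. Under the assumptions of \cite{LSAB}, with SGD step sizes $\theta/(k+k_0)$ and $\theta$ large enough, the filter error $e_n$ then satisfies
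\[
e_{n+1}\le C\big(e_n+K_n^{-1/2}+\cN^{-1/2}\big),
\]
where $K_n$ is the number of iterations at time $t_n$. The theorem follows at once, with a rate. As in \cite{LSAB}, the constants depend on the grid, and we make no claim about the limit $\Delta t\to0$. The proof uses no result from the papers cited above.

Section 2 describes the algorithm, and Section 3 proves the theorem. Section 4 illustrates the assumptions with two examples. An elementary bound on the sample gradient is proved in the Appendix.

\section{The algorithm for data driven feedback control}

\subsection{Problem setting}

The state $X_t\in\R^p$ and the cost are given by
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\quad X_0=\xi,
\qquad
\E\Big[\int_0^T f(t,X_t,u_t)\,dt+h(X_T)\Big].
\]
The control takes values in a nonempty closed convex set $A\subseteq\R^m$, possibly all of $\R^m$. We fix a grid $t_n=n\Delta t$ with $\Delta t=T/N$. Following \cite{LSAB}, we also fix the observations. They enter only through deterministic functions $g_n$, where $g_n(x)$ is the likelihood of the datum received at $t_{n+1}$ when the state is $x$.

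For a measure $\mu$ write $\mu\psi=\int\psi\,d\mu$. Prediction under the control value $u$ and the Bayesian update are the operators
\begin{equation}\label{ops}
P_n^u\psi(x)=\E\,\psi\big(x+b(t_n,x,u)\Delta t+\sigma(t_n,x,u)\sqrt{\Delta t}\,\omega\big),
\qquad
(L_n\nu)\psi=\frac{\nu(g_n\psi)}{\nu g_n},
\end{equation}
where $\omega$ is a standard Gaussian vector. The measure $\mu P_n^u$ is defined by $(\mu P_n^u)\psi=\mu(P_n^u\psi)$.

\subsection{The exact scheme and the PF-SGD scheme}

\noindent\textbf{The sample gradient.}
A control plan at time $t_n$ is a vector $U=(u_n,\dots,u_N)$ in $\cU_n:=A^{N-n+1}$. Given $X_n=x$ and independent standard Gaussian vectors $\omega=(\omega_n,\dots,\omega_{N-1})$, the state and adjoint equations are solved along one path:
\begin{equation}\label{path}
\begin{aligned}
X_{i+1}&=X_i+b(t_i,X_i,u_i)\Delta t+\sigma(t_i,X_i,u_i)\sqrt{\Delta t}\,\omega_i,\\
Y_i&=Y_{i+1}+\big(b_x^\top Y_{i+1}+\sigma_x^\top Z_{i+1}+f_x^\top\big)\Delta t,
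\qquad Z_i=Y_{i+1}\omega_i^\top/\sqrt{\Delta t}.
\end{aligned}
\end{equation}
Here $Y_N=h_x(X_N)^\top$, $Z_N=0$, and the derivatives are evaluated at $(t_{i+1},X_{i+1},u_i)$. The sample gradient and its mean, the discretized cost gradient, are
\[
j_n(x,U,\omega)=\big(b_u^\top Y_i+\sigma_u^\top Z_i+f_u^\top\big)_{i=n}^{N},
\qquad J_n'(x,U)=\E\,j_n(x,U,\omega),
\]
with the derivatives now evaluated at $(t_i,X_i,u_i)$.

\medskip
\noindent\textbf{The exact scheme.}
Let $\mu_0$ be the law of $\xi$. Given $\mu_n$, the exact plan $U_n^*\in\cU_n$ satisfies the first order condition
\begin{equation}\label{opt}
\big\langle \mu_nJ_n'(\cdot,U_n^*),\,U-U_n^*\big\rangle\ge0\qquad\text{for all }U\in\cU_n.
\end{equation}
For an interior optimum, the case considered in \cite{LSAB}, this reads $\mu_nJ_n'(\cdot,U_n^*)=0$. The first entry $u_n^*$ of $U_n^*$ is applied, and
\[
\mu_{n+1}=L_n\big(\mu_nP_n^{u_n^*}\big).
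\]
All of these objects are deterministic.

\medskip
\noindent\textbf{The PF-SGD scheme.}
Let $\hmu_0=\mu_0$. Given $\hmu_n$, perform the following two steps.
\begin{enumerate}
\item Start from a fixed guess $U^0\in\cU_n$. For $k=0,\dots,K_n-1$, draw $x^k\sim\hmu_n$ and a Gaussian path $\omega^k$, independently given the past, and set
\[
U^{k+1}=\Pi\big(U^k-\eta_k\,j_n(x^k,U^k,\omega^k)\big).
\]
Here $\Pi$ is the Euclidean projection onto $\cU_n$, which is the identity if $A=\R^m$. Let $\hat u_n$ be the first entry of $U^{K_n}$.
\item Draw $\cN$ conditionally independent particles from $\hmu_nP_n^{\hat u_n}$. Let $\nu_n$ be their empirical measure, and set $\hmu_{n+1}=L_n\nu_n$.
\end{enumerate}
This is the recursion analyzed in \cite{LSAB}, where $\hmu_n$ is written $\mu_n^N$.

\section{Convergence analysis}

\subsection{Notations and assumptions}

\noindent\textbf{Notations}
\begin{enumerate}
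\item $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\|\zeta\|_2=(\E|\zeta|^2)^{1/2}$. The expectation is over all draws made by the algorithm.
\item Let $w(x)=1+|x|$. The distance used in \cite{LSAB} and our weighted error are
\[
d(\hmu_n,\mu_n)=\sup_{|\psi|\le1}\|\hmu_n\psi-\mu_n\psi\|_2,
\qquad
e_n=\sup_{|\psi|\le w}\|\hmu_n\psi-\mu_n\psi\|_2 .
\]
Both suprema are over deterministic Borel functions. Clearly $d(\hmu_n,\mu_n)\le e_n$.
\item $C$ and $c$ are positive constants that may change between occurrences. They may depend on the model, the observations, the grid, the initial guesses and the step size parameters. They never depend on $\cN$, the $K_n$, the iteration index or the test function.
\end{enumerate}

\noindent\textbf{Assumptions}
\begin{enumerate}
\item There is $\lambda>0$ such that $\langle J_n'(x,U)-J_n'(x,V),U-V\rangle\ge\lambda|U-V|^2$ for all $n<N$, $x\in\R^p$ and $U,V\in\cU_n$.
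\item $b$ and $\sigma$ are bounded and $C^1$ in $(x,u)$, with bounded derivatives.
\item $\sigma\sigma^\top\ge cI$.
\item $f$ and $h$ are $C^1$ in $(x,u)$, with $|f_x|+|f_u|\le C(w(x)+|u|)$ and $|h_x|\le Cw(x)$.
\item $\E|\xi|^2<\infty$.
\item $\kappa\le g_n\le\kappa^{-1}$ for some $\kappa\in(0,1]$.
\item The exact plans $U_n^*$ exist, and $\eta_k=\theta/(k+k_0)$ with $\theta>1/(2\lambda)$ and $k_0\ge1$.
\end{enumerate}

Assumptions 1--6 follow from those of \cite{LSAB}, where the monotonicity is likewise used at every $t_n$ with a single $\lambda$. (The factor $\Delta t$ in their inner product cancels.) Assumption 7 spells out two points that are implicit there. That paper takes the exact plans as given, and it uses a $1/K$ decay of the mean square SGD error without specifying $\eta_k$. We take the classical schedules that give this decay, among them $\eta_k=1/(\lambda(k+1))$.

In \cite{LSAB} the derivatives $f_x$ and $f_u$ are bounded. Then $J_n'(x,\cdot)$ is bounded, which is compatible with Assumption 1 only if $A$ is bounded. For this reason we allow both a projection and linear growth in $u$.

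\subsection{The convergence theorem}

The first lemma describes the prediction step. It requires no regularity of the test function, because the control acts only on the Gaussian density.

\begin{lemma}\label{kernel}
Under Assumptions 1--7, for all $n<N$, $u,v\in A$ and Borel functions $\psi$ with $|\psi|\le w$,
\begin{equation}\label{ker}
P_n^uw^2\le Cw^2,\qquad |P_n^u\psi|\le Cw,\qquad |P_n^u\psi-P_n^v\psi|\le C\min(1,|u-v|)\,w .
\end{equation}
Moreover, for all $n\le N$,
\begin{equation}\label{mom}
\mu_nw^2+\E\,\hmu_nw^2\le C,\qquad\text{and hence}\qquad e_n\le C.
\end{equation}
\end{lemma}

\begin{proof}
We have $P_n^u\psi(x)=\int\psi(x+z)\,q_{x,u}(z)\,dz$, where $q_{x,u}$ is the Gaussian density with mean $\alpha=b(t_n,x,u)\Delta t$ and covariance $\Sigma=\sigma\sigma^\top(t_n,x,u)\Delta t$. By Assumptions 2 and 3, the pair $(\alpha,\Sigma)$ is Lipschitz in $u$, uniformly in $x$, and stays in a compact convex set $\{|\alpha|\le C,\ cI\le\Sigma\le CI\}$. On this set the density and its first derivatives in $(\alpha,\Sigma)$ are bounded by $C(1+|z|^2)e^{-c|z|^2}$. After decreasing $c$, the mean value theorem gives
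\[
q_{x,u}(z)\le Ce^{-c|z|^2},\qquad |q_{x,u}(z)-q_{x,v}(z)|\le C\min(1,|u-v|)\,e^{-c|z|^2}.
\]
Since $w(x+z)\le w(x)w(z)$, integration in $z$ proves \eqref{ker}.

Assumption 6 gives $L_n\nu\le\kappa^{-2}\nu$ for every probability measure $\nu$. Therefore
\[
\E\,\hmu_{n+1}w^2\le\kappa^{-2}\,\E\,\nu_nw^2=\kappa^{-2}\,\E\,\hmu_nP_n^{\hat u_n}w^2\le C\,\E\,\hmu_nw^2 ,
\]
and likewise $\mu_{n+1}w^2\le C\mu_nw^2$. Now \eqref{mom} follows from Assumption 5 and Jensen's inequality.
\end{proof}

The second lemma bounds the control error by the filter error. The two measures need to be compared on only one function, the gradient at the exact plan.

\begin{lemma}\label{sgd}
Under Assumptions 1--7, $\|\hat u_n-u_n^*\|_2\le C\big(e_n+K_n^{-1/2}\big)$ for all $n<N$ and $K_n\ge1$.
\end{lemma}

\begin{proof}
Put $V^k=U^k-U_n^*$, $a_k=\E|V^k|^2$ and $\beta=(\hmu_n-\mu_n)J_n'(\cdot,U_n^*)$. By Lemma \ref{grad}, each coordinate of the deterministic function $J_n'(\cdot,U_n^*)$ is bounded by $Cw$. Hence $\|\beta\|_2\le Ce_n$.

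By Lemma \ref{grad} and \eqref{mom}, the $k$th sample gradient has second moment at most $C(1+a_k)$. Its conditional mean given the past is $\hmu_nJ_n'(\cdot,U^k)$. Assumption 1 and then \eqref{opt} give
\[
\big\langle\hmu_nJ_n'(\cdot,U^k),V^k\big\rangle
\ge\lambda|V^k|^2+\big\langle\hmu_nJ_n'(\cdot,U_n^*),V^k\big\rangle
\ge\lambda|V^k|^2+\langle\beta,V^k\rangle .
\]
The projection is nonexpansive and fixes $U_n^*$. Expanding the square and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{rec}
a_{k+1}\le(1-2\lambda\eta_k)a_k+C\eta_ke_n\sqrt{a_k}+C\eta_k^2(1+a_k).
\end{equation}

Fix $\gamma$ with $1/\theta<\gamma<2\lambda$. By Young's inequality and $\eta_k\to0$, there are constants $k_1$ and $C_1$ such that, for $k\ge k_1$, we have $\gamma\eta_k\le1$ and
\[
a_{k+1}\le(1-\gamma\eta_k)a_k+C_1\eta_k(e_n^2+\eta_k).
\]
Since $e_n\le C$, inequality \eqref{rec} bounds $a_0,\dots,a_{k_1}$ by a constant. So there is a constant $D\ge C_1/(\gamma-1/\theta)$ with $a_k\le D(e_n^2+\eta_k)$ for $k\le k_1$. If this bound holds for some $k\ge k_1$, then
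\[
a_{k+1}\le D\Big(1-\frac{\eta_k}{\theta}\Big)(e_n^2+\eta_k)\le D(e_n^2+\eta_{k+1}),
\]
because $(1-1/s)/s\le1/(s+1)$ for $s=k+k_0$. The bound therefore holds for all $k$, and we take $k=K_n$.
\end{proof}

We can now prove the main result. Statements (a) and (b) below are the two assertions of \cite[Theorem 3.5]{LSAB}, with the parameters of the step from $t_n$ to $t_{n+1}$ indexed by $n$.

\begin{theorem}\label{main}
Fix the grid and the observations, let Assumptions 1--7 hold, and let $\hmu_0=\mu_0$. There is a constant $C_*$ such that, for all $\cN,K_0,\dots,K_{N-1}\ge1$,
\begin{equation}\label{rate}
\max_{n\le N}e_n+\max_{n<N}\|\hat u_n-u_n^*\|_2\le C_*\Big(\frac1{\sqrt{\cN}}+\sum_{n=0}^{N-1}\frac1{\sqrt{K_n}}\Big).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] For any $M_n\ge1$, $\ell_n\ge0$ and $\delta_n\ge C_*/\sqrt{\cN}$,
\[
d(\hmu_N,\mu_N)\le\sum_{n=0}^{N-1}\Big(\prod_{i=n+1}^{N-1}2\kappa^{-2}(1+C_*\Delta t\,\ell_iM_i)\Big)
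\Big(\frac{C_*}{M_n}+2\delta_n+\frac{C_*M_n}{\sqrt{K_n}}+\frac3{\sqrt{\cN}}\Big).
\]
\item[(b)] For any $M>0$, we have $d(\hmu_N,\mu_N)\le1/M$ once $\cN$ and all the $K_n$ are at least $\big((N+1)C_*M\big)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $n<N$ and $|\psi|\le w$. Write $\hat P=P_n^{\hat u_n}$ and $P^*=P_n^{u_n^*}$, and let
\[
\phi=g_n\cdot(\psi-\mu_{n+1}\psi).
\]
This function is deterministic, and $|\phi|\le Cw$ by \eqref{mom}. The definition of $L_n$ gives
\[
\mu_nP^*\phi=0,\qquad
|\hmu_{n+1}\psi-\mu_{n+1}\psi|=\frac{|\nu_n\phi|}{\nu_ng_n}\le\kappa^{-1}|\nu_n\phi| .
\]
By the first identity,
\[
\nu_n\phi=\underbrace{\nu_n\phi-\hmu_n\hat P\phi}_{I_1}
+\underbrace{\hmu_n(\hat P\phi-P^*\phi)}_{I_2}
+\underbrace{(\hmu_n-\mu_n)P^*\phi}_{I_3}.
\]

\emph{Sampling error.} Given $\hmu_n$ and $\hat u_n$, the term $I_1$ is an average of $\cN$ independent centered variables. By \eqref{ker} and \eqref{mom},
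\[
\|I_1\|_2^2\le\cN^{-1}\,\E\,\hmu_n\hat P(\phi^2)\le C/\cN .
\]

\emph{Control error.} The last bound in \eqref{ker} holds for every pair of control values, so it applies to the random pair $(\hat u_n,u_n^*)$:
\[
|I_2|\le C\min(1,|\hat u_n-u_n^*|)\,\hmu_nw
\le C|\hat u_n-u_n^*|\,\mu_nw+C|\hmu_nw-\mu_nw| .
\]
By Lemma \ref{sgd} and the definition of $e_n$, we get $\|I_2\|_2\le C(e_n+K_n^{-1/2})$.

\emph{Inherited error.} The function $P^*\phi$ is deterministic and bounded by $Cw$, so $\|I_3\|_2\le Ce_n$.

Adding the three bounds and taking the supremum over $\psi$ yields
\[
e_{n+1}\le C\big(e_n+K_n^{-1/2}+\cN^{-1/2}\big).
\]
Since $e_0=0$ and $N$ is fixed, this recursion and Lemma \ref{sgd} prove \eqref{rate}.

Finally, recall that $d(\hmu_N,\mu_N)\le e_N$. Every product in (a) is at least $1$, so the right side of (a) is at least the right side of \eqref{rate}. Statement (b) is immediate from \eqref{rate}.
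\end{proof}

\begin{remark}
In \cite{LSAB} the numbers $M_n$, $\delta_n$ and $\ell_n$ (written $L_n$ there) are truncation radii, approximation errors and Lipschitz constants. They play no part in our proof. Any prescribed values $M_n\ge1$, $\delta_n>0$ and $\ell_n\ge0$ are admissible in (a) once $\cN$ is large.
\end{remark}

\begin{remark}
An implementation usually samples the initial cloud, moves each particle once and independently, and resamples multinomially after the update. Estimate \eqref{rate} holds for this version too. Indeed, $\nu_n\phi$ still has conditional mean $\hmu_n\hat P\phi$ and conditional variance at most $\hmu_n\hat P(\phi^2)/\cN$. Each additional sampling step preserves $\E\,\hmu_nw^2$ and adds at most $C/\sqrt{\cN}$ to $e_n$, by the argument used for $I_1$.
\end{remark}

\section{Examples}

Numerical experiments for the algorithm can be found in \cite{ABYZ,LSAB}. The two scalar examples below concern the assumptions.

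\subsection{Example 1. An unconstrained problem covered by the theorem}

Let $A=\R$, $b=\sin u$, $\sigma=1$, $f=\Lambda u^2/2$ and $h=\sqrt{1+x^2}$, with any $\xi$ and $g_n$ satisfying Assumptions 5 and 6. Assumptions 2--4 are clear, and
\[
j_n(x,U,\omega)=\Lambda U+h'(X_N)(\cos u_i)_{i=n}^N .
\]
The second term is Lipschitz in $U$, uniformly in $x$ and $\omega$. When $\Lambda$ exceeds its Lipschitz constant, Assumption 1 holds, and the exact plans exist by the contraction principle. Theorem \ref{main} then applies to SGD without projection, with the step sizes of Assumption 7.

\subsection{Example 2. Ellipticity cannot be dropped}

Let $A=\R$, $N=T=1$, $b=\sin u$, $\sigma=0$, $f=u^2/2$, $h=1$, $\xi=0$ and $g_0=1$. Then $j_0=U$ and $U_0^*=0$. With $\eta_k=1/(k+2)$, every assumption except the third holds. Starting from $U^0=(1,1)$ we get $\hat u_0=1/(K_0+1)$. Thus $\hmu_1$ and $\mu_1$ are point masses at different points, and $d(\hmu_1,\mu_1)=2$ for all $\cN$ and $K_0$.

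\section{Appendix}

\begin{lemma}\label{grad}
Under Assumptions 2 and 4, for all $n<N$, $x\in\R^p$ and $U\in\cU_n$,
\[
|J_n'(x,U)|^2\le\E|j_n(x,U,\omega)|^2\le C\big(w(x)^2+|U|^2\big).
\]
\end{lemma}

\begin{proof}
Let $R=1+\max_i|\omega_i|$ and $H=w(x)+|U|$. Since $b$ and $\sigma$ are bounded, $|X_i|\le|x|+CR$. Hence $f_x$, $f_u$ and $h_x$ are bounded by $CRH$ along the path. Put $S_i=RH+|Y_i|+|Z_i|$. Then $S_N\le CRH$, and \eqref{path} gives $S_i\le CR\,S_{i+1}$. It follows that
\[
|j_n(x,U,\omega)|\le C\max_iS_i\le CR^{N+1}H .
\]
All moments of $R$ are finite, which proves the second inequality. The first is Jensen's inequality.
\end{proof}

\end{document}
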